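# Near-Optimal Learning of Specifications from Examples Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive synthesizer should identify the user's specification with as few questions as the hypothesis space allows. For conjunctions over $n$ given, possibly dependent predicates, the SPEX algorithm uses a satisfiability solver to come within a factor $n$ of the optimal number of membership queries. We show that this is essentially the best a solver can offer.

Given $n$ clauses of at most three literals, it is PSPACE-complete to distinguish whether an unknown conjunction of them can be learned with $3n$ questions or requires $n^{2-\varepsilon}$. Consequently, no efficient learner comes within a factor $n^{1-\varepsilon}$ of the optimum, even with randomness and any oracle in the polynomial hierarchy, unless PH = PSPACE. The main ingredient is an interactive proof for PSPACE in which a false statement survives only if the prover is lucky in almost every round.

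For deterministic learners that use the solver as a black box, we obtain an unconditional trade-off. With solver work polynomial in the optimum and in a budget $B$, where $n\le B\le 2^n$, the best achievable factor is $\Theta(n/\log B)$.

## 1. Introduction

Interactive programming by example finds a program or a specification by asking a user to classify concrete inputs [7, 8]. The user's attention is the scarce resource. Computation is comparatively cheap, and synthesizers routinely call a SAT or SMT solver to choose the next question.

Drachsler-Cohen, Vechev and Yahav [1] formulated the natural goal for this setting. Given any set $S$ of $n$ predicates, however they depend on one another, learn an unknown conjunction of them with the number of questions that is optimal *for that particular* $S$. We write $\mathrm{OPT}(S)$ for this number. Their algorithm, SPEX, derives its questions from unsat cores. A later version [2] provably asks at most $n\cdot\mathrm{OPT}(S)$ questions, and halving methods [3, 4, 5] give $O(n/\log n)\cdot\mathrm{OPT}(S)$. NP-hardness results cannot explain this large gap, because the learner already has a solver.

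**This Work** We show that the gap is inherent. Staying within a factor $n^{1-\varepsilon}$ of the optimum is PSPACE-hard, and thus as hard as being exactly optimal. This holds when the predicates are clauses of at most three literals, every assignment may be shown to the user, and a positive example is provided. Unless PH = PSPACE, every efficient solver-based learner asks nearly quadratically many questions on some instances where linearly many suffice.

**How the Reduction Operates** The hidden specification encodes a transcript of an interactive proof, which the learner must uncover round by round. If the statement being proved is true, every challenge of the verifier can be answered, so every round requires a long search. If it is false, we arrange that almost all challenges in any valid transcript come from short lists. A learner that knows these lists finishes quickly, but finding them is hard.

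**Main Contributions**

- PSPACE-completeness of distinguishing $\mathrm{OPT}(S)\le 3n$ from $\mathrm{OPT}(S)>n^{2-\varepsilon}$ (Theorem 1).
- A proof that an efficient learner with factor $n^{1-\varepsilon}$ and an oracle in PH exists if and only if PH = PSPACE (Theorem 2).
- An algorithm that trades solver work for questions, and a matching unconditional lower bound for deterministic black-box learners (Theorems 3 and 4).

## 2. Overview

We begin with the intuition. Sections 3–5 give precise statements, and Appendix A contains the proofs.

### 2.1 The Order of Questions

Consider a lock with $h$ dials and $d$ values per dial. A question proposes values for the first few dials, and the answer says whether all of them are right. Dependent predicates can force every useful question to have this form. Opening the lock then takes $\Theta(hd)$ questions.

Now let secrets have different lengths. Suppose that on each dial only one value can be followed by another dial, while every other value ends the secret. A learner that always tries the continuing value first needs at most $h+d$ questions. A learner that always tries it last may need $hd$. Both ask only questions whose answers they do not know. The difference lies entirely in the order.

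In this example the good order is easy to find, for instance by counting the secrets that begin with each value.

**Challenge 1.** *How can a good order be hidden from a learner that can solve, sample and count approximately?*

### 2.2 Our Approach: a Proof That Never Forgets

We let the secret be a partial transcript of an interactive proof that a quantified Boolean formula is true. The verifier's challenges play the role of the dials. The prover's messages are revealed bit by bit, so they are cheap to learn.

The classical protocol [10, 11, 12] does not suffice. One lucky challenge turns a false assertion into a true one, and from then on the transcripts branch as widely as they do for a true formula. Since learning is measured in the worst case, the rarity of this event does not help.

Our verifier instead re-examines *all* earlier assertions in every round. A lucky challenge buys the prover one round and erases nothing. Any other challenge moves some falsehood one step closer to a direct check. Only polynomially many such steps, in the size of the formula, are possible, however long the protocol runs.

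**Challenge 2.** *How can $h$ rounds that each revisit the entire past be described by about $h$ predicates?*

A description of size $h^2$ would give a factor of only $\sqrt n$. We let the prover summarize dyadic intervals of rounds by low-degree curves. Each round inspects at most $\log h$ curves, and fast polynomial evaluation checks the whole transcript with a circuit of nearly linear size.

**Challenge 3.** *The clauses that describe this circuit are themselves predicates. What if the target omits some of them?*

We connect these clauses in a ring, so that omitting any one releases the others and makes the target easy to learn.

## 3. Exact Learning from Examples

Logarithms are in base 2.

**Definition 1 (Learning a Conjunction).** Let $S$ be a set of $n$ predicates over a domain of examples. The *violation set* $V(e)\subseteq S$ of an example $e$ consists of the predicates that are false on $e$.

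A *target* is the conjunction of $S\setminus T$ for some $T\subseteq S$. We identify it with its set $T$ of *dropped* predicates, so $e$ is positive exactly when $V(e)\subseteq T$. Two targets are *equivalent* if they have the same positive examples.

A *question* asks whether an example is positive. $\mathrm{OPT}(S)$ is the least worst-case number of adaptive questions that determines the target up to equivalence.

Our hard instances come with an example that satisfies all of $S$. Given as the initial positive example, it rules out negated predicates, so our results also cover the conjunctions of literals in [1]. Disjunctions follow by negating all predicates and answers.

***Search Trees*** Our lower bounds pass through a simpler search problem.

**Definition 2 (Trees and Locks).** A *tree* is a set $U$ of bit strings of length at most $L$ that contains the empty string. We write $u\preceq w$ if $u$ is a prefix of $w$. The *children* of $u$ are its minimal proper extensions in $U$. Let $\mathrm{search}(U)$ be the least worst-case number of questions "$u\preceq w$?", with $u\in U$, that identifies an unknown $w\in U$.

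An *$(h,d)$-lock* in $U$ is a family of distinct nodes $w(\rho)$, for $\rho\in\{0,\dots,d-1\}^h$, with the following property. For each $u\in U$, the set $\{\rho: u\preceq w(\rho)\}$ is either empty or consists of all $\rho$ that begin with some fixed, possibly empty, sequence.

To express a tree by predicates, we use $2L$ *symbols* $(i,b)$, where $1\le i\le L$ and $b\in\{0,1\}$. Let $\mathrm{code}(u)=\{(i,u_i): i\le |u|\}$. A set of symbols is *conflicting* if it contains both $(i,0)$ and $(i,1)$ for some $i$. Define
$$\mathcal V(U)=\{\mathrm{code}(u):u\in U\}\ \cup\ \{\text{all conflicting sets}\}.$$

**Claim 1.** *Suppose that the violation sets of the examples are exactly the members of $\mathcal V(U)$. Then every target can be learned with $L+\max(2L,\mathrm{search}(U))$ questions.*

**Claim 2.** *Suppose in addition that $U$ contains an $(h,d)$-lock with $d\ge6$. Then every randomized learner that asks at most $hd/6$ questions succeeds with probability at most $2^{-h}$ on some target $\mathrm{code}(w(\rho))$.*

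## 4. The Reduction

### 4.1 The Reduction in a Nutshell

We start from a formula $\Phi=Q_1x_1\cdots Q_mx_m\,\psi$, where $m\ge2$ and $\psi$ is a 3-CNF with at most $m$ clauses. Deciding whether $\Phi$ is true is PSPACE-complete; the bound on the number of clauses is obtained by adding unused variables. We build a tree of transcripts that is easy to search if $\Phi$ is false and contains a lock if $\Phi$ is true. We then implement the tree by clauses.

The number of rounds is a power of two $h\ge8$, chosen later. Put
$$r=m(m+1),\qquad K=2m\log h,$$
and let $\mathbb F$ be the field of prime order $p$, for some $2mh^2<p\le4mh^2$. For $z\in\mathbb F^m$, let $z[i\to b]$ denote $z$ with coordinate $i$ replaced by $b$.

### 4.2 Assertions and Curves

We use the standard arithmetization of quantified formulas [11, 12, 13].

**Claim 3.** *There are polynomials $f_0,\dots,f_r$ in $m$ variables over $\mathbb F$, of total degree at most $3m$, such that:*

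- *$f_0$ has an explicit arithmetic formula of size $O(m)$.*
- *For each $j\ge1$ there is an explicit index $i=i(j)$ with*
$$f_j(z)=\mathrm{op}_j\big(z,\ f_{j-1}(z[i\to0]),\ f_{j-1}(z[i\to1])\big),$$
*where $\mathrm{op}_j(z,a,b)$ is a specified one of $(1-z_i)a+z_ib$, $\ ab$, and $a+b-ab$.*
- *$f_r$ is the constant $1$ if $\Phi$ is true, and the constant $0$ otherwise.*

***Assertions*** An *assertion* is a pair $(z,v)\in\mathbb F^m\times\mathbb F^{r+1}$, read as "$f_j(z)=v_j$ for all $j$". Its *rank* is the least $j$ for which this fails. A correct assertion has rank $\infty$.

An *expansion* of $(z,v)$ is a list of $2m$ assertions $(z[i\to b],v^{i,b})$, one for each $i\le m$ and $b\in\{0,1\}$, such that
$$v_0=f_0(z),\qquad v_j=\mathrm{op}_j\big(z,\ v^{i(j),0}_{j-1},\ v^{i(j),1}_{j-1}\big)\quad(1\le j\le r).$$

***Curves*** A *curve of degree $\delta$* is a pair $c=(\gamma,g)$. Here $\gamma$ consists of $m$ univariate polynomials of degree at most $\delta$, and $g=(g_0,\dots,g_r)$ consists of univariate polynomials of degree at most $3m\delta$. The value of $c$ at $x\in\mathbb F$ is the assertion $c(x)=(\gamma(x),g(x))$.

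The *rank* of $c$ is the least $j$ for which $g_j-f_j\circ\gamma$ is a nonzero polynomial. The roots of that polynomial are the *exceptional points* of $c$. If there is no such $j$, the rank is $\infty$ and no point is exceptional.

**Claim 4.**

*(a) Every expansion of an assertion of finite rank contains an assertion of smaller rank.*

*(b) A curve $c$ of degree $\delta$ has at most $3m\delta$ exceptional points. For every $x$, $\mathrm{rank}(c)\le\mathrm{rank}(c(x))$, with equality unless $x$ is exceptional.*

*(c) A correct assertion has an expansion into correct assertions. Any list of at most $\delta<p$ correct assertions occurs as the values at $1,2,\dots$ of a curve of degree $\delta$ and rank $\infty$.*

### 4.3 The Protocol

Let $\mathrm{low}(s)$ be the largest power of two dividing $s$. Round $s$ ends with a curve $c_s$. We say that this curve

- *covers* the rounds $t$ with $s-\mathrm{low}(s)<t\le s$, and
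- is *opened* in the rounds $t$ with $s<t\le s+\mathrm{low}(s)$.

The indices of the curves opened in round $t$ are the positive numbers obtained from $t-1$ by clearing its lowest set bit zero or more times. Hence round $t$ opens at most $\log h$ curves, and together they cover all earlier rounds.

Round $t=1,\dots,h$ has three parts.

1. **Challenge.** The verifier names $\rho_t\in\{0,\dots,h-1\}$. Let $\xi_t=th+\rho_t\in\mathbb F$.
2. **Assertions.** If $t=1$, the prover states one assertion with $v_r=1$. If $t\ge2$, it states an expansion of $c_s(\xi_t)$ for each curve $c_s$ opened in round $t$. In either case it states at most $K$ assertions.
3. **Summary.** The prover gives a curve $c_t$ of degree $K\,\mathrm{low}(t)$. Its values at $1,2,\dots$ must be, in order, the assertions stated in the rounds that it covers.

A round is *valid* if the requirements in parts 2 and 3 hold. Different pairs $(t,\rho_t)$ give different field elements $\xi_t$, so an exceptional point of a curve can help the prover in only one round.

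We write a challenge with $\log h$ bits, a field element with $\lceil\log p\rceil$ bits read modulo $p$, and a polynomial as its full list of coefficients. Every part then occupies a fixed position in the transcript. Let $L$ be the total length.

The *transcript tree* $U_\Phi$ consists of the bit strings of length at most $L$ that do not end strictly inside a challenge and in which every completed round is valid. We say that a circuit *recognizes* a tree if it decides membership of $u$ from the two inputs $u0^{L-|u|}$ and $1^{|u|}0^{L-|u|}$.

**Claim 5.**

*(a) If $\Phi$ is true, then $U_\Phi$ contains an $(h,h)$-lock.*

*(b) If $\Phi$ is false, then $\mathrm{search}(U_\Phi)\le4L$.*

*(c) $L\le h\,(m\log h)^{O(1)}$, and a circuit of size $h\,(m\log h)^{O(1)}$ that recognizes $U_\Phi$ can be constructed in time polynomial in $m$ and $h$.*

### 4.4 Implementing the Tree by Clauses

The next claim addresses Challenge 3. From here on in this section, the examples are all Boolean assignments.

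**Claim 6.** *From a circuit of size $s$ that recognizes a tree $U$, one can construct in polynomial time a set $S$ of $O(s+L)$ clauses of at most three literals, together with an assignment that satisfies all of them. The set $S$ consists of one clause for each of the $2L$ symbols and a set $G$ of* guards, *such that:*

*(a) The violation sets of the assignments that satisfy $G$ are exactly the members of $\mathcal V(U)$.*

*(b) With $|G|$ questions one learns which guards are dropped. If any guard is dropped, $2L+7$ further questions determine the target.*

### 4.5 Complexity Analysis

A *clause instance* is a set $S$ of $n$ clauses of at most three literals, given with an assignment that satisfies all of them.

**Theorem 1.** *Fix $0<\varepsilon<1$. There is a polynomial-time map from quantified formulas $\Phi$ to clause instances $S$ such that:*

- *If $\Phi$ is false, then $\mathrm{OPT}(S)\le3n$.*
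- *If $\Phi$ is true, then every learner that asks at most $n^{2-\varepsilon}$ questions succeeds with probability at most $2^{-8}$ on some target, even if it is randomized and computationally unbounded.*

*In particular, distinguishing $\mathrm{OPT}(S)\le3n$ from $\mathrm{OPT}(S)>n^{2-\varepsilon}$ is PSPACE-complete.*

Theorem 1 concerns estimating the optimum. A learner never has to output such an estimate, but the same obstacle applies to it.

**Theorem 2.** *Fix $0<\varepsilon<1$ and $k\ge1$. Suppose that a randomized learner with a $\Sigma_k^p$ oracle has the following guarantee. For every clause instance and target, with probability at least $2/3$ it outputs an equivalent target within time $\mathrm{poly}(n,\mathrm{OPT}(S))$ and with at most $n^{1-\varepsilon}\,\mathrm{OPT}(S)$ questions. Then $\mathrm{PSPACE}=\Sigma_{k+2}^p$. The same conclusion holds for the bound $\mathrm{OPT}(S)^{2-\varepsilon}$ on the number of questions.*

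*Conversely, if $\mathrm{PH}=\mathrm{PSPACE}$, then a deterministic learner with an oracle in PH runs within such a time bound and asks at most $\mathrm{OPT}(S)$ questions.*

The case $k=1$ covers learners that use a SAT solver in any way, including to compute minimal unsat cores, to sample, or to count approximately.

***Teaching Versus Learning*** A *teaching set* for a target is a set of examples whose labels determine it up to equivalence [6]. In both cases of Theorem 1, every target has a teaching set of size at most $3n$. The teaching dimension therefore does not detect the gap. More generally, unless PH = PSPACE, no parameter $\kappa(S)$ computable in polynomial time with an oracle in PH satisfies $\kappa(S)\le\mathrm{OPT}(S)\le n^{1-\varepsilon}\kappa(S)$ for all $S$.

## 5. Learning with a Black-Box Solver

SPEX discovers the dependencies between predicates only through its solver. For deterministic learners of this kind we determine the best factor up to a constant, with no complexity assumption.

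**Definition 3 (Black-Box Learner).** The learner initially knows only $n$. A *call* specifies a number $\ell\ge1$ and an arbitrary condition on $\ell$ subsets of $S$. The solver returns $\ell$ examples whose violation sets meet the condition, along with these sets, or reports that none exist. Questions must concern returned examples. The *work* is the sum of $\ell$ over all calls.

For instance, a minimal unsat core can be found with $O(n)$ work by deleting literals one at a time.

### 5.1 The Lookahead Algorithm

The algorithm takes a budget $B\ge2$ and maintains the set $H$ of targets consistent with the answers so far. It plans a complete strategy for a sample of $H$. Either this strategy finds the target, or $H$ shrinks by a factor $B$.

Call a list $N$ of members of $H$ a *$k$-net* if it has the following property. Whenever at most $2k$ conditions of the form $A\subseteq T$ or $A\not\subseteq T$ hold together for at least a $1/B$ fraction of the $T\in H$, they hold together for some $T\in N$.

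```
Lookahead(S, B)
 1  H := all subsets of S;  k := 1
 2  loop
 3     N := a k-net of length 4Bk(n+2)
 4     for T in N:  W(T) := a smallest teaching set for T
 5     Δ := a decision tree of questions, of depth at most k, that separates
            all inequivalent members of N and has a member of N at every leaf
 6     if Δ does not exist or some |W(T)| > k:  k := k+1;  continue
 7     ask the questions of Δ;  T := a member of N at the leaf reached
 8     ask the examples of W(T)
 9     if the answers agree with T:  return T
10     remove from H every target that contradicts an answer
```

### 5.2 Correctness and Guarantees

**Theorem 3.** *Lookahead learns every target with at most $2(1+n/\log B)\,\mathrm{OPT}(S)$ questions. It can be implemented as a deterministic black-box learner with work $\mathrm{poly}(B,n,\mathrm{OPT}(S))$.*

*If the predicates are Boolean circuits, it can also be implemented as a randomized algorithm with a SAT oracle. With probability at least $2/3$, this algorithm meets the same bound on questions and runs in time polynomial in $B$, $\mathrm{OPT}(S)$ and the input size.*

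**Theorem 4.** *Let $B\ge n\ge16$. Suppose that a deterministic black-box learner is correct, and uses work at most $B$, on all instances with $n$ predicates and $\mathrm{OPT}(S)\le n^2$. Then for some such instance and target it asks at least*
$$\frac{n}{168\log(B+1)}\cdot\mathrm{OPT}(S)$$
*questions.*

Thus polynomial solver work gives the factor $\Theta(n/\log n)$, and a constant factor requires work $2^{\Omega(n)}$.

## 6. Related Work

***Learning over Dependent Predicates*** The problem and the goal of optimality for each $S$ come from [1]. Theorem 3 there asserts asymptotic minimality for SPEX. Its proof treats one literal at a time and sets aside the order in which the examples for that literal are asked. Our results show that no efficient solver-based learner has such a guarantee for the worst-case total, unless PH = PSPACE. Bshouty, Drachsler-Cohen, Vechev and Yahav [2] prove the factor $n$. They also prove NP-hardness for halfspaces of unbounded dimension, which does not limit a learner with a solver. Our lower bounds apply equally to constraint acquisition with membership queries [9], since a clause instance is a set of candidate constraints of arity three.

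***Minimum-Depth Decision Trees*** Moshkov [4] and Hegedüs [5] bound the number of questions through the extended teaching dimension, which yields the factor $O(n/\log n)$. Bshouty and Makhoul [3] implement this for disjunctions of predicates in time polynomial in the explicit table of hypotheses. Our description of teaching sets follows [2, 3], and sampling hypotheses with an NP oracle goes back to [20]. What is new in Section 5 is the dependence on $B$ and its optimality. For explicit tables, logarithmic NP-hardness of approximation follows from set cover [21]. Explicitly given trees can be searched optimally in polynomial time [22].

***PSPACE-Hardness*** Du and Ko [23] study the complexity of decision tree and group testing problems. Loff and Milovanov [24] prove that computing the exact decision tree depth of a circuit is PSPACE-hard. Deriving PSPACE-hardness of approximation from proof systems was developed by Condon, Feigenbaum, Lund and Shor [25].

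***Proof Techniques*** The polynomials of Claim 3 are those of Shamir and Shen [11, 12], viewed as a self-reducible sequence as in [13]. Combining assertions along a curve comes from [10]. Tracking a false statement through individual rounds is related to round-by-round soundness [14]. Our protocol adds the property that a lucky round does not rescue the prover. The dyadic schedule is that of Fenwick trees [15], and the guards are in the spirit of the minimally unsatisfiable formulas of Papadimitriou and Wolfe [17].

## 7. Conclusion

For conjunctions of $n$ dependent predicates, a solver suffices to come within a factor $n$ of the optimal number of questions, while the factor $n^{1-\varepsilon}$ is PSPACE-hard. Much stronger guarantees for interactive synthesis must therefore use the structure of particular predicate languages. Two questions remain: whether the hardness can be pushed from $n^{1-\varepsilon}$ to every factor $o(n/\log n)$ under a stronger assumption, and whether Theorem 4 extends to randomized learners.

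## A. Proofs

### A.1 Section 3

***Claim 1 Proof.*** We refer to examples by their violation sets. Ask the $L$ pairs $\{(i,0),(i,1)\}$. If one is positive, ask its union with each single symbol. These sets are conflicting, hence available, and their at most $2L$ answers reveal which symbols are in $T$.

Otherwise no conflicting set is positive. The nodes $u$ with $\mathrm{code}(u)\subseteq T$ are then pairwise comparable under $\preceq$. If $w$ is the longest of them, they are exactly the nodes $u\preceq w$. So $T$ is equivalent to $\mathrm{code}(w)$, and asking $\mathrm{code}(u)$ amounts to asking whether $u\preceq w$. Hence $\mathrm{search}(U)$ more questions suffice. ∎

***Claim 2 Proof.*** The targets $\mathrm{code}(w(\rho))$ are pairwise inequivalent, since two distinct strings cannot be prefixes of each other. A conflicting set is negative for all of them. Every other question is also negative for all of them, or tests an initial segment of $\rho$.

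Fix the learner's coins, and skip each question whose answer is the same for all $\rho$ consistent with the earlier answers. Each remaining positive answer lengthens the confirmed initial segment of $\rho$, so there are at most $h$ positive answers. With $q=\lfloor hd/6\rfloor\ge h$, the number of possible answer sequences is at most
$$\sum_{i\le h}\binom qi\le(\mathrm eq/h)^h\le(d/2)^h.$$
Each sequence leads to a correct output for at most one of the $d^h$ values of $\rho$. Averaging over $\rho$ and the coins proves the claim. ∎

### A.2 Section 4

***Claim 3 Proof.*** Represent the literals $x_i$ and $\neg x_i$ by $z_i$ and $1-z_i$. Let $f_0$ be the product, over the clauses of $\psi$, of $1-\prod_l(1-l)$, where $l$ ranges over the literals of the clause. Its degree is at most $3m$, and it agrees with $\psi$ on Boolean points.

For $k=m,\dots,1$, apply the first operator with $i=1,\dots,m$. Then, with $i=k$, apply $ab$ if $Q_k=\forall$ and $a+b-ab$ if $Q_k=\exists$. This gives $r$ steps.

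The first operator reduces a polynomial modulo $z_i^2-z_i$. It preserves values at Boolean points, does not increase the degree, and introduces no variable. After $m$ such steps the polynomial is multilinear. The following quantifier step therefore gives degree at most $2m$. It also removes $z_k$ and evaluates $Q_k$ correctly on Boolean points. At the end no variable remains, and the constant is the truth value of $\Phi$. ∎

***Claim 4 Proof.***

(a) Let $(z,v)$ have rank $j<\infty$. An expansion requires $v_0=f_0(z)$, so $j\ge1$. If both $v^{i(j),0}_{j-1}$ and $v^{i(j),1}_{j-1}$ were correct, Claim 3 would give $v_j=f_j(z)$. So one of these two assertions has rank at most $j-1$.

(b) Each $g_j-f_j\circ\gamma$ has degree at most $3m\delta$, which bounds the number of exceptional points. All coordinates of $c(x)$ below the rank of $c$ are correct. If this rank is finite, the coordinate at the rank is wrong unless $x$ is exceptional.

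(c) For the expansion, use the true values. For the curve, interpolate $\gamma$ through the points of the assertions and put $g_j=f_j\circ\gamma$. ∎

***Claim 5 Proof.***

(a) Let the prover begin with the correct assertion at $z=0$, which has $v_r=1$. Let it continue with the expansions and curves of Claim 4(c), chosen and encoded in a fixed way. This is possible because $K\,\mathrm{low}(t)\le Kh<p$. By induction, all its assertions and curves have rank $\infty$ and every round is valid. Each challenge sequence $\rho$ thus gives a distinct full transcript $w(\rho)\in U_\Phi$.

Let $u\in U_\Phi$ contain $i$ challenges. Since $u$ does not end inside a challenge, the first $|u|$ bits of $w(\rho)$ contain $\rho_1,\dots,\rho_i$ and depend on no other challenge. So either $u\preceq w(\rho)$ never holds, or it holds exactly when $\rho$ begins with the challenges of $u$.

(b) Given the rounds before $t$, call a value $\rho_t$ *lucky* if $th+\rho_t$ is exceptional for some curve opened in round $t$. Let $\lambda_t$ be the number of lucky values.

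The search starts at the empty string. At each node it asks the children one at a time and moves to the first one that is a prefix of the unknown $w$. If there is none, the current node is $w$. At the start of a round, the children are the $h$ extensions by a challenge, and the search asks the lucky ones first. Every other node has at most two children, so those nodes cost at most $2L$ questions in total.

Fix $w$. We bound the cost at the starts of rounds in two parts.

*Lucky rounds.* If $w$ continues with a lucky challenge in round $t$, the cost is at most $\lambda_t$. A field element equals $th+\rho_t$ for at most one pair $(t,\rho_t)$. By Claim 4(b), summing over the rounds that the search reaches gives
$$\sum_t\lambda_t\ \le\ \sum_{s=1}^h3mK\,\mathrm{low}(s)\ \le\ L.$$
The last inequality holds because the coefficient list of $c_s$ has more than $3mK\,\mathrm{low}(s)$ bits.

*Other rounds.* Each of these costs at most $h$. We show that there are at most $r+2$ of them. For a round $t$ completed in $w$, let $R_t$ be the least rank of an assertion stated in rounds $1,\dots,t$. This sequence is nonincreasing and nonnegative. Since $\Phi$ is false, $R_1\le r$.

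Let $t\ge2$ be a completed round whose challenge is not lucky. Some curve $c_s$ opened in round $t$ covers an earlier round that contains an assertion of rank $R_{t-1}$. Round $s$ is valid, so this assertion is a value of $c_s$. Applying Claim 4(b) twice gives
$$\mathrm{rank}(c_s(\xi_t))=\mathrm{rank}(c_s)\le R_{t-1}.$$
Round $t$ contains an expansion of $c_s(\xi_t)$, so $R_t<R_{t-1}$ by Claim 4(a).

There are therefore at most $r$ such rounds. We add round 1 and the last round reached, which is the only one that may be incomplete. The cost is at most $(r+2)h$. This is at most $L$, because each round contains $m+r+1\ge r+2$ polynomials.

Altogether the search asks at most $2L+L+L=4L$ questions.

(c) We have $\sum_{s\le h}\mathrm{low}(s)\le h(1+\log h)$ and $\log p=O(\log m+\log h)$. This gives the bound on $L$.

For the circuit we use fast multipoint evaluation [16]: a polynomial of degree at most $D$ can be evaluated at $D$ points by an efficiently constructible straight-line program with $D(\log D)^{O(1)}$ additions, subtractions and multiplications. Each operation in $\mathbb F$ takes $O(\log^2p)$ gates.

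The curve $c_s$ consists of $m+r+1$ polynomials of degree at most $3mK\,\mathrm{low}(s)$. They are needed at no more than $K\,\mathrm{low}(s)$ points for the summary check, and at no more than $\mathrm{low}(s)$ points $\xi_t$. So all values of all curves are computed with $h(m\log h)^{O(1)}$ gates. Given these values, the summary checks are comparisons, and each of the at most $h\log h$ expansions takes $m^{O(1)}$ field operations to check.

The circuit computes the validity of every round on the zero-padded string. The validity of a round depends only on the bits up to its end, so padding does not affect completed rounds. Finally, $O(L)$ gates use the unary length to check that all completed rounds are valid and that $u$ does not end inside a challenge. ∎

***Claim 6 Proof.***

*Construction.* Take a variable $y_\sigma$ for each symbol $\sigma$. A circuit with $O(s+L)$ gates decides whether $\{\sigma:y_\sigma=1\}\in\mathcal V(U)$. It accepts if the set is conflicting. Otherwise it checks that the occupied positions form an initial segment and applies the given circuit.

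Let $C_1,\dots,C_M$ consist of the usual gate-by-gate clauses of this circuit, a unit clause asserting its output, and a unit clause $y'_\sigma$ on a fresh variable for each $\sigma$. Each $C_j$ has between one and three literals, on distinct variables. No $C_j$ mentions both $y_\sigma$ and $y'_\sigma$.

The clause of the symbol $\sigma$ is $\neg y_\sigma\vee\neg y'_\sigma$. With fresh variables $a_1,\dots,a_M$, and $a_{M+1}=a_1$, the guards are
$$C_j\vee a_j,\qquad \neg l\vee a_j\vee\neg a_{j+1}\ \ (l\text{ a literal of }C_j),\qquad \neg a_1\vee\dots\vee\neg a_M,$$
for $1\le j\le M$. We shorten the long guards at the end.

(a) Suppose that all guards hold. By the last guard, some $a_j$ is $0$. Then $C_j$ has a true literal, which forces $a_{j+1}=0$. Going around the ring shows that every $C_j$ holds. Conversely, an assignment that satisfies all $C_j$ satisfies the guards when all $a_j$ are $0$.

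In these assignments every $y'_\sigma$ is $1$, so the violation set is $\{\sigma:y_\sigma=1\}$. It ranges over exactly $\mathcal V(U)$. Taking $y=0$ gives an assignment that satisfies all of $S$.

(b) We first prove the following property.

> $(\ast)$ For each guard $C$ there is a set $X_C$ of at most three symbols such that, for every set $A$ of symbols disjoint from $X_C$, some assignment has violation set $\{C\}\cup A$.

For the last guard, set all $a_j=1$ and let $X_C=\emptyset$.

For a guard with index $j$, set $a_j=0$ and all other $a_i=1$. This satisfies the last guard and all guards with other indices. To violate only $C_j\vee a_j$, make all literals of $C_j$ false. To violate only $\neg l\vee a_j\vee\neg a_{j+1}$, make $l$ true and the other literals of $C_j$ false. Let $X_C$ consist of the symbols that have a variable in $C_j$.

Each symbol in $X_C$ still has one free variable, which we set to $0$. Every other symbol has two free variables, which we set to $1$ if it is in $A$ and to $0$ otherwise. The remaining variables are arbitrary. This proves $(\ast)$.

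Taking $A=\emptyset$ tests each guard with one question. If $C$ is dropped, taking $A=\{\sigma\}$ tests each symbol outside $X_C$. At most eight targets then remain. While two of them are inequivalent, a question that distinguishes them eliminates one, so seven more questions suffice.

*Shortening.* Replace each guard $l_1\vee\dots\vee l_k$ with $k\ge4$ by the clauses
$$(l_1\vee l_2\vee b_1),\ (\neg b_1\vee l_3\vee b_2),\ \dots,\ (\neg b_{k-3}\vee l_{k-1}\vee l_k),$$
using fresh variables. If the original guard is true, all pieces can be satisfied. If it is false, some piece must fail. Moreover, any chosen piece can be made the only one to fail, by setting the fresh variables to $1$ on its left and to $0$ on its right. So (a) and $(\ast)$ are preserved, and the number of clauses is $O(s+L)$. ∎

***Theorem 1 Proof.*** Apply Claim 6 to the circuit of Claim 5(c). Then
$$2L\le n=|G|+2L\le h(m\log h)^{O(1)}.$$
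Choose $h$, polynomial in $m$, large enough that $n\le h^{1+\varepsilon/4}$ and $h^{\varepsilon/2}\ge6$. The construction takes polynomial time, and
$$n^{2-\varepsilon}\le h^{2-\varepsilon/2}\le h^2/6.$$

Suppose that $\Phi$ is false. Test all guards. If one is dropped, finish with $2L+7\le5L$ questions by Claim 6(b). Otherwise every assignment that violates a guard is negative, and Claim 6(a) leaves exactly the problem of Claim 1. By Claim 5(b), $5L$ questions solve it. Hence
$$\mathrm{OPT}(S)\le|G|+5L=n+3L\le3n.$$

Suppose that $\Phi$ is true. Consider only the targets $\mathrm{code}(w(\rho))$ from Claim 5(a). They drop no guard, so an assignment that violates a guard is negative for all of them. Claims 6(a) and 2 show that $h^2/6$ questions give success probability at most $2^{-h}\le2^{-8}$ on one of them.

Finally, $\mathrm{OPT}(S)\le q$ says that the learner wins a game with $q$ rounds of questions and answers. It wins if all targets consistent with the answers are equivalent. For $q$ in unary, this game can be evaluated in polynomial space. ∎

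The remark on teaching sets follows from the same upper bound. A teacher who knows $w$ replaces the search by the node $w$ and its at most $h\le L$ children. This works whether $\Phi$ is true or false.

***Theorem 2 Proof.*** Apply Theorem 1 with $\varepsilon/2$, padding $\Phi$ so that $9n^{2-\varepsilon}\le n^{2-\varepsilon/2}$. If $\Phi$ is false, then $\mathrm{OPT}(S)\le3n$. Under either bound on questions, the learner then succeeds on each target with probability at least $2/3$, within $n^{2-\varepsilon/2}$ questions and a fixed polynomial time.

Define a randomized test on pairs $(\Phi,T)$. It simulates the learner against the target $T$ and accepts if the learner exceeds one of these two limits or fails to output an equivalent target. Equivalence is checked with the oracle, so the test runs in polynomial time with a $\Sigma_k^p$ oracle.

- If $\Phi$ is false, every $T$ is accepted with probability at most $1/3$.
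- If $\Phi$ is true, some $T$ is accepted with probability at least $1-2^{-8}$, by Theorem 1.

Lautemann's argument [18], relative to the oracle, gives a $\Sigma_{k+2}^p$ predicate that is true when the acceptance probability is at least $2/3$ and false when it is at most $1/3$. The formula $\Phi$ is true exactly when this predicate holds for some $T$. Hence $\mathrm{PSPACE}=\Sigma_{k+2}^p$.

Conversely, if PH = PSPACE, then some oracle in PH is PSPACE-complete. The learner finds $\mathrm{OPT}(S)$ by evaluating the game from the previous proof for $q=0,1,\dots$. It then uses the oracle to find, bit by bit, a winning question in each round, and finally a consistent target. ∎

### A.3 Section 5

***Theorem 3 Proof.*** If $\mathrm{OPT}(S)=0$, all targets are equivalent and no question is asked. Assume $\mathrm{OPT}(S)\ge1$.

*Nets.* There are at most $(2^{n+1}+1)^{2k}\le4^{k(n+2)}$ systems of at most $2k$ conditions. A list of $4Bk(n+2)$ independent uniform members of $H$ misses a given subset of density at least $1/B$ with probability at most $\mathrm e^{-4k(n+2)}$. So the list fails to be a $k$-net with probability at most $8^{-k(n+2)}$. In particular, nets exist.

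*Questions.* The questions that an optimal learner asks on $T$ form a teaching set for $T$. Its decision tree, with the questions that do not split the remaining members of $N$ removed, is a valid choice of $\Delta$ when $k=\mathrm{OPT}(S)$. Therefore $k$ never exceeds $\mathrm{OPT}(S)$, and each iteration asks at most $2\,\mathrm{OPT}(S)$ questions. A returned target is correct because $W(T)$ is a teaching set.

If line 10 is reached, no member of $N$ survives. Those at other leaves contradict an answer in $\Delta$, and those at the reached leaf are equivalent to $T$. By the net property, $|H|$ drops by a factor greater than $B$. Since $H$ always contains the target, this happens at most $n/\log B$ times. The bound on questions follows.

*Teaching sets.* With $n$ calls, compute
$$P=P(T)=\bigcup\{V(e):V(e)\subseteq T\}.$$
The targets $T$ and $P$ are equivalent, and two targets are equivalent exactly when their sets $P$ coincide. Let $\mathcal M$ be the family of minimal sets in $\{V(e)\setminus P:V(e)\not\subseteq P\}$. A set $W$ is a teaching set for $T$ if and only if:

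1. the violation sets of its positive examples cover $P$, and
2. for each $M\in\mathcal M$, it contains an example $e$ with $V(e)\setminus P=M$.

If a predicate $R\in P$ is uncovered, then $W$ does not separate $P$ from the inequivalent target $P\setminus\{R\}$. If condition 2 fails for $M$, then by minimality of $M$ the set $W$ does not separate $P$ from the inequivalent target $P\cup M$. Conversely, if both conditions hold, a target that agrees with $T$ on $W$ contains $P$ and contains no member of $\mathcal M$. It is thus equivalent to $P$.

In particular, $|\mathcal M|\le\mathrm{OPT}(S)$. A smallest cover is found by at most $n$ calls, each with at most $n$ examples. To enumerate $\mathcal M$, request a nonempty set $V(e)\setminus P$ that contains no member found so far, and shrink it to a minimal one with at most $n$ further calls.

*Implementation.* The tree $\Delta$ has fewer than $|N|$ questions, so one call with $|N|$ examples finds them or shows that $\Delta$ does not exist. Whether a list is a net depends only on the answers so far, so a deterministic black-box learner can choose the first net without any call. There are at most $n+1+\mathrm{OPT}(S)$ iterations. This proves the bound on work.

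When the predicates are circuits, each call above is an NP search problem of polynomial size, with $\Delta$ included in the witness. Membership in $H$ is decidable in polynomial time. By [19], a set with this property can be sampled uniformly in polynomial time with a SAT oracle, with exponentially small probability of failure.

We draw $N$ in this way. As long as all samples are nets, there are at most $n+2$ iterations for each value of $k$. The probability that some sample is not a net is therefore at most
$$\sum_{k\ge1}(n+2)\,8^{-k(n+2)}<\tfrac1{100}.\qquad∎$$

***Theorem 4 Proof.*** Let $d=2^b$ satisfy $n\le d<2n$. Put $h=\lfloor n/(2b)\rfloor$ and $L=hb$, so that $n/4\le L\le n/2$. Use $2L$ predicates as symbols, and let the others be always true. We identify examples with their violation sets and let the solver return the lexicographically first solution of each call.

Let $U$ consist of all strings of length at most $L$ whose length is divisible by $b$. Then $\mathrm{search}(U)\le hd$, so by Claim 1 the instance $\mathcal V(U)$ has optimum at most $n^2$. The leaves of $U$ form an $(h,d)$-lock. By Claim 2, the learner asks more than $hd/6$ questions on some target $\mathrm{code}(w)$.

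In this run the solver returns at most $B$ examples. Let $U'$ consist of the nodes of $U$ that are prefixes of $w$ or of a string whose code was returned. It has at most $B+1$ leaves.

The run on $\mathcal V(U')\subseteq\mathcal V(U)$ with the same target is identical. Unsatisfiable calls remain unsatisfiable, and every returned solution remains available and lexicographically first. So the learner again asks more than $hd/6$ questions.

To search $U'$, descend from the root, asking the children of each node in decreasing order of their numbers of leaves. Moving to the $i$-th child costs $i$ questions and divides the number of leaves by at least $i$. For $1\le i\le d$, concavity of the logarithm gives $i\le1+(d/b)\log i$. There are at most $h$ moves, and the final node costs at most $d$ questions. Hence
$$\mathrm{search}(U')\le h+d+\frac db\log(B+1).$$

We have $3L+h\le2d$ and $b\le2\log(B+1)$. By Claim 1, the optimum of $\mathcal V(U')$ is at most
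$$3d+\frac db\log(B+1)\ \le\ \frac{7d}{b}\log(B+1).$$
It is also at most $n^2$, since $\mathrm{search}(U')\le hd$. The learner exceeds this optimum by a factor of at least
$$\frac{hb}{42\log(B+1)}\ \ge\ \frac{n}{168\log(B+1)}.\qquad∎$$
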